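\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sn}{sn}
\DeclareMathOperator{\dn}{dn}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}
\title{A Sharp Reverse Jensen Inequality for Random Matrices with
Application to Mutual Information Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jensen's inequality bounds the mean of a concave function from above,
while information theory often calls for a bound from below. Wunder,
Gro\ss, Fritschek and Schaefer obtained such a bound for nonnegative random
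variables in terms of a ratio of the $p$-th and the first moment. We extend
it to random positive semidefinite matrices. For $p\ge2$ it holds in the
Loewner order, for the same concave functions, with a constant that is
larger than theirs and independent of the dimension. For $p<2$ no such
constant exists. We characterize all matrix inequalities that scale with
the moment ratio as theirs does. The best constant of this form is rational
for $p=2$, is given by an elliptic integral for $p=3$, and is found to first
order for every $p>2$. For $p=2$ we also find the best constant for each
fixed moment ratio of at least six. As an application, we obtain a
variational bound on the mutual information of classical-quantum channels.
\end{abstract}

\section{Introduction}
Many estimates in information theory and statistics rest on Jensen's
inequality, by which a concave function $f$ of an integrable random
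variable $X$ satisfies
\begin{equation}\label{eq:jensen}
\E[f(X)]\le f(\E[X]).
\end{equation}
Let $\F$ be the class of concave $f:\R_0^+\to\R_0^+$ with $f(0)=0$.
Wunder, Gro\ss, Fritschek and Schaefer \cite[Lemma~1]{WGFS} reversed
\eqref{eq:jensen} on this class. If $X\ge0$, $p>1$ and
$\E[X^p]\le b\,\E[X]^p$, then for $a>b$
\begin{equation}\label{eq:source}
\E[f(X)]\ge\frac{[1-\theta^{1/p}]^+}{a}f(a\E[X]),\quad
\theta:=\frac{b}{a^{p-1}}.
\end{equation}
Their bound on $\log\E[X]$ \cite[Th.~1]{WGFS} and their estimator of mutual
information (MI) come from the case $f(x)=\log(1+x)$.

The scalar problem is by now well understood. In \cite{Merhav22}, the
argument of \cite{WGFS} is refined so that it becomes tight for
concentrated variables, and related bounds are given in \cite{Merhav23}.
The best constant in \eqref{eq:source} is determined by the least possible
value of $\E[\min\{X,a\}]$, which is computed in \cite{Scarf} for $p=2$ and
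in \cite[Th.~2]{Guo} for all $p>1$. Less is known for random matrices in the
Loewner order $\succeq$, where even \eqref{eq:jensen} requires operator
concavity. The converses obtained by the Mond--Pe\v{c}ari\'c method
\cite{MP} replace $f$ by its chord over an interval containing the spectrum.
Their constants therefore depend on $f$ and on this interval.

Here we assume only the moment condition $\E[X^p]\preceq b\,\E[X]^p$ for a
random matrix $X\succeq0$. For $p\ge2$, all $f\in\F$ and all $a>0$, we prove
that
\begin{equation}\label{eq:main}
\E[f(X)]\succeq\frac{f(a\E[X])}{(a^{p-1}+b)^{1/(p-1)}}
\end{equation}
in every dimension. Most of the paper concerns the exact limits of such
inequalities. These differ from the scalar ones, and to our knowledge they
have not been determined before.

Section~\ref{sec:rji} contains the main results: a characterization of the
valid inequalities (Theorem~\ref{thm:char}) and the optimal constants
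(Theorems~\ref{thm:xi} and~\ref{thm:fixed}). Section~\ref{sec:mi} applies the
logarithmic case to MI, Section~\ref{sec:num} compares the constants
numerically, and Section~\ref{sec:disc} describes what remains open.

\section{Reverse Jensen Inequalities for Matrices}\label{sec:rji}

\subsection{Concave Functions}
Throughout, $p>1$, $b\ge1$, $a>0$, and
\[
r:=\frac1{p-1},\qquad c:=b^r,\qquad \gamma_p:=\frac{(p-1)^{p-1}}{p^p}.
\]

\begin{definition}
A random positive semidefinite matrix $X$ with $\E\|X\|^p<\infty$ and mean
$M:=\E[X]$ is \emph{$(p,b)$-admissible} if $\E[X^p]\preceq bM^p$. We write
$\zeta_{p,b}(a)$ for the largest $\zeta\ge0$ such that
\begin{equation}\label{eq:def}
\E[f(X)]\succeq\zeta f(aM)
\end{equation}
for all $f\in\F$ and all $(p,b)$-admissible $X$ of any size, and we set
\[
\xi_p(\theta):=\inf\{a\,\zeta_{p,b}(a):\ b\ge1,\ b/a^{p-1}=\theta\}.
\]
\end{definition}

Thus $\xi_p(\theta)$ is the best function of $\theta$ that can replace
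$[1-\theta^{1/p}]^+$ in \eqref{eq:source} when $X$ is a matrix.

Two reductions will be used without comment. First, $X$ vanishes almost
surely on the kernel of $M$, so we assume $M\succ0$. Second, it suffices to
prove \eqref{eq:def} for $f(x)=\min\{x,1\}$. Indeed, admissibility is
invariant under scaling of $X$, so \eqref{eq:def} then holds for every
$\min\{x,t\}$ and, by taking limits, for $x$ and $\mathbb I\{x>0\}$. The
inequality is linear in $f$, and each $f\in\F$ has the form
\[
f(0+)\mathbb I\{x>0\}+f'(\infty)x+\int\min\{x,t\}\,\mu(dt)
\]
with the positive measure $\mu=-f''$ on $(0,\infty)$.

A \emph{Stieltjes function} is a finite function on $(0,\infty)$ of the form
\[
g(y)=g_\infty+\int_{[0,\infty)}\frac{\nu(ds)}{s+y},\qquad g_\infty\ge0,\ \nu\ge0 .
\]
We use the following form of Loewner's theorem, see
\cite[Ch.~7 and~12]{SSV}. A function $g\ge0$ on $(0,\infty)$ is Stieltjes if
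and only if $-g$ is operator monotone, and if and only if $yg(y)$ is
operator monotone. For $g>0$ this is also equivalent to the operator
monotonicity of $1/g$. Nonnegative operator monotone functions on
$(0,\infty)$ are operator concave, and they include $y^t$ for $0\le t\le1$.

We begin with a standard operator Cauchy--Schwarz inequality,
cf.~\cite{LR}.

\begin{lemma}\label{lem:cs}
Let $\ell$ be a real affine function and
$Q_b(x):=q_0+q_1x+bx^p$ with $q_0,q_1\ge0$. If $q_0=0$, assume $\ell(0)=0$
and read $0/0$ as $0$. Then every $(p,b)$-admissible $X$ satisfies, in the
sense of quadratic forms,
\[
\E[(\ell^2/Q_1)(X)]\succeq(\ell^2/Q_b)(M).
\]
\end{lemma}

\begin{proof}
Completing squares in an eigenbasis of $X$ gives
\[
v^*(\ell^2/Q_1)(X)v\ge2\operatorname{Re}z^*\ell(X)v-z^*Q_1(X)z
\]
for all vectors $v,z$. Take expectations, use $\E[\ell(X)]=\ell(M)$ and
$\E[Q_1(X)]\preceq Q_b(M)$, and put $z=Q_b(M)^{-1}\ell(M)v$.
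\end{proof}

For fixed $\theta$ we have $a=c/\theta^r$, so the right-hand side of
\eqref{eq:source} has the form $k(cM)/c$ with a function $k$ that does not
depend on $b$. The next theorem describes all matrix bounds of this form.

\begin{theorem}\label{thm:char}
Let $p>1$ and $f\in\F$, and let $k:\R_0^+\to\R_0^+$ satisfy $k(0)=0$. The
following are equivalent.
\begin{enumerate}[(i)]
\item For every $b\ge1$ and every $(p,b)$-admissible $X$ of any size,
$\E[f(X)]\succeq k(cM)/c$.
\item There is a Stieltjes function $g$ with
\[
k(x)\le x\,g(x^{p-1})\le f(x)\quad\text{for all }x>0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
The substance is that (i) implies (ii), so that mixtures of the elementary
bounds in Lemma~\ref{lem:cs} already give everything. Operator monotone
functions play a similar role in Donoghue's description of the exact
interpolation of quadratic norms \cite{Don}.
\end{remark}

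\begin{proof}
Assume (ii). We have
\[
xg(x^{p-1})=g_\infty x+\int\frac{x^2}{sx+x^p}\,\nu(ds).
\]
Lemma~\ref{lem:cs} and Tonelli's theorem give
$\E[f(X)]\succeq Mg(bM^{p-1})\succeq k(cM)/c$.

Now assume (i). Put $F(y):=f(y^r)/y^r$ and $G(y):=k(y^r)/y^r$. We must find
a Stieltjes function between $G$ and $F$. Fix $0<y_0<y_1<\dots<y_d$ and
$\varepsilon\in(0,1]$.

\emph{Step 1.} Let $N\succ0$ be diagonal, of any size, and let
$\Pi_0,\dots,\Pi_d\succeq0$ satisfy $\sum_j\Pi_j=I$ and
$\sum_jy_j\Pi_j\preceq N$. We claim that
\begin{equation}\label{eq:povm}
\textstyle\sum_jF(y_j)\Pi_j\succeq G(N).
\end{equation}
Put $M:=N^r/c$ and take spectral decompositions
\[
\textstyle y_j^{-r}M^{1/2}\Pi_jM^{1/2}=\sum_i\pi_{ji}u_{ji}u_{ji}^*
\]
with unit vectors $u_{ji}$. Choose $b$ so large that $\sum\pi_{ji}\le1$. Let
$X=y_j^ru_{ji}u_{ji}^*$ with probability $\pi_{ji}$, and $X=0$ otherwise.
Whenever $\phi(0)=0$,
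\[
\E[\phi(X)]=M^{1/2}\Big(\sum_j\frac{\phi(y_j^r)}{y_j^r}\Pi_j\Big)M^{1/2}.
\]
Hence $\E[X]=M$ and $\E[X^p]\preceq MN=bM^p$. Since
$k(cM)/c=M^{1/2}G(N)M^{1/2}$, (i) gives \eqref{eq:povm}.

\emph{Step 2.} Let $\one\in\R^d$ be the all-ones vector. We show that there
are real symmetric $d\times d$ matrices $P$ and $R$ with
\begin{equation}\label{eq:sdp}
\begin{aligned}
R&\succ0,\\
F(y_j)\one\one^T-P+y_jR&\succ0,&&0\le j\le d,\\
P_{ii}-y_iR_{ii}-G(y_i)+\varepsilon&>0,&&1\le i\le d.
\end{aligned}
\end{equation}
Otherwise the affine space swept out by the left-hand sides misses the open
positive cone. By separation, there are multipliers $S\succeq0$,
$W_j\succeq0$ and $w_i\ge0$ for the three lines, not all zero, whose pairing
with the left-hand sides is nonpositive for all symmetric $P,R$. The
coefficients of $P$ and $R$ in this pairing must vanish. With
$D:=\diag(w_i)$ and $N:=\diag(y_1,\dots,y_d)$, we obtain
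\begin{gather*}
\textstyle\sum_jW_j=D,\qquad S+\sum_jy_jW_j=DN,\\
\textstyle\sum_jF(y_j)\one^TW_j\one\le\sum_iw_i(G(y_i)-\varepsilon).
\end{gather*}
Here $D\ne0$, as otherwise all multipliers vanish. If $w_i=0$, then row and
column $i$ of every $W_j$ vanish, and we delete this index. Now
$\Pi_j:=D^{-1/2}W_jD^{-1/2}$ satisfies the hypotheses of Step~1 and violates
\eqref{eq:povm} at the vector $D^{1/2}\one$. So \eqref{eq:sdp} is solvable.

\emph{Step 3.} For $y\ge y_0$ define
\[
g(y):=\sup\{v^T(P-yR)v:\ \one^Tv=1\}.
\]
By \eqref{eq:sdp}, $G-\varepsilon\le g\le F$ on $Y:=\{y_1,\dots,y_d\}$.
The vector $v_0:=R^{-1}\one/(\one^TR^{-1}\one)$ is $R$-orthogonal to
$\one^\perp$. Choose an $R$-orthonormal basis $v_1,\dots,v_{d-1}$ of
$\one^\perp$ in which the form $P$ is diagonal, with entries $\lambda_i$.
The case $j=0$ of \eqref{eq:sdp} shows that $\lambda_i<y_0$. Maximizing over
$v=v_0+\sum t_iv_i$ gives
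\[
g(y)=v_0^TPv_0-y\,v_0^TRv_0+\sum_i\frac{(v_0^TPv_i)^2}{y-\lambda_i}.
\]
Thus $-g$ is operator monotone on $(y_0,\infty)$.

Carry this out for every nonempty finite $Y\subset(0,\infty)$, with
$y_0=\frac12\min Y$ and $\varepsilon=1/|Y|$, and order the sets by inclusion.
For each $y>0$, the values $g(y)$ eventually lie in $[-1,F(y)]$. By
Tychonoff's theorem a subnet converges pointwise, and its limit $g$
satisfies $0\le G\le g\le F$. The monotonicity inequality for a given pair of
matrices involves only finitely many values of $g$, so it passes to the
limit. Hence $g$ is a Stieltjes function.
\end{proof}

\subsection{Optimal Constants}
Theorem~\ref{thm:char} turns the search for $\xi_p$ into a scalar
approximation problem. Let $K(\eta)$ be the complete elliptic integral of
the first kind with modulus $\eta$.

\begin{theorem}\label{thm:xi}
For all $p>1$ and $\theta>0$,
\begin{equation}\label{eq:var}
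\xi_p(\theta)=\sup_g\ \inf_{y\ge\theta}\ (y/\theta)^rg(y),
\end{equation}
where $g$ ranges over the Stieltjes functions with
$g(y)\le\min\{1,y^{-r}\}$. Moreover:
\begin{enumerate}[a)]
\item For $p\ge2$ we have $\xi_p(\theta)\ge(1+\theta)^{-r}$, which is
\eqref{eq:main}. Equality holds for $p=2$, that is,
$\xi_2(\theta)=1/(1+\theta)$.
\item For $p>2$ we have $\xi_p(\theta)\le1/(1+\gamma_{p-1}\theta)$ if
$\theta\le1$, and
\[
\xi_p(\theta)=1-\gamma_{p-1}\theta+o(\theta)\qquad(\theta\to0).
\]
\item If $\eta\in(0,1)$ solves $\frac2\pi\eta K(\eta)=\sqrt\theta$, then
\[
\xi_3(\theta)=\frac{\pi}{2K(\eta)} .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
For $p\ge2$ we have $(1+\theta)^{-r}>[1-\theta]^+\ge[1-\theta^{1/p}]^+$.
So the matrix constant is always larger than the scalar constant in
\eqref{eq:source}, and it is positive for every $a>0$.
\end{remark}

\begin{remark}
For scalars, the best function of $\theta\le1$ is $1-\gamma_p\theta$, see
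Lemma~\ref{lem:norm} below. By part b), the passage to matrices replaces
$\gamma_p$ by $\gamma_{p-1}$ in the first-order term.
\end{remark}

\begin{proof}
Apply Theorem~\ref{thm:char} to $f(x)=\min\{x,1\}$ and
$k(x)=\xi\min\{x,\theta^r\}$ with $\xi\ge0$. It shows that
$\xi\le\xi_p(\theta)$ if and only if some Stieltjes function satisfies
\[
\xi\min\{1,(\theta/y)^r\}\le g(y)\le\min\{1,y^{-r}\}.
\]
As $g$ is nonincreasing, the left inequality need only be checked for
$y\ge\theta$. This proves \eqref{eq:var}.

a) Since $r\le1$, we may take $g(y)=(1+y)^{-r}$. The infimum in
\eqref{eq:var} is then attained at $y=\theta$. If $p=2$ and $g\not\equiv0$ is
any competitor, then $1/g$ is concave and at least $\max\{1,y\}$. Its slope
is therefore at least one, and $1/g(\theta)\ge1+\theta$.

b) Write $\gamma:=\gamma_{p-1}=r(1-r)^{(1-r)/r}$. The line $1+\gamma y$ is
tangent to $y^r$ at $y_*=(1-r)^{-1/r}>1$. A concave majorant $1/g$ of
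$\max\{1,y^r\}$ lies above this line on $(0,y_*]$, which gives the upper
bound. For the lower bound, fix $\varepsilon>0$ and let
\[
1/g(y)=(1+\varepsilon y)^r+\gamma y(1+\varepsilon y)^{r-1}.
\]
Both summands are operator monotone, so $g$ is Stieltjes, and $g\le1$. With
$u=y/(1+\varepsilon y)$ we have $y^rg(y)=u^r/(1+\gamma u)\le1$. This
expression is unimodal in $u$, tends to zero as $y\to0$, and has a positive
limit as $y\to\infty$. For small $\theta$, its infimum over $y\ge\theta$ is
thus attained at $\theta$. Hence
$\xi_p(\theta)\ge g(\theta)=1-(\gamma+r\varepsilon)\theta+O(\theta^2)$, and
$\varepsilon$ was arbitrary.

c) The extremal function is a limiting form of Zolotarev's rational
functions, see \cite{Akh} for these and for the elliptic identities used
below. Put $\eta':=\sqrt{1-\eta^2}$, $K:=K(\eta)$,
$\tau:=\pi K(\eta')/(2K)$, and
\begin{gather*}
s_j:=\theta\sinh^2(j\tau),\qquad y_j:=\theta\cosh^2(j\tau),\\
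g_*(y):=\prod_{i\ge1}\frac{1+y/s_{2i}}{1+y/s_{2i-1}} .
\end{gather*}
Zeros and poles interlace, so the partial products have positive residues.
Hence $g_*$ is Stieltjes, and $g_*\le g_*(0)=1$. As $g_*$ is meromorphic, its
measure $\nu_*$ is carried by the points $s_{2i-1}$. Jacobi's product for
$\sn$, together with $\sqrt\theta=2\eta K/\pi$, says that
\[
\sqrt y\,g_*(y)=\eta\sn(2Kv/\pi,\eta)\quad\text{for }\sqrt y=\sqrt\theta\sin v .
\]
For $y\le\theta$, $v$ is real and this is at most $\eta$. For
$y=\theta\cosh^2t$, take $v=\pi/2+\mathrm it$. The value is then
$\eta/\dn(2Kt/\pi,\eta')\in[\eta,1]$. At $y_j$ it equals $\eta$ for even $j$
and $1$ for odd $j$. So $g_*$ is a competitor in \eqref{eq:var}, with value
$\eta/\sqrt\theta=\pi/(2K)$.

Suppose a competitor $g$, with measure $\nu$, has a larger value. Then
$(-1)^j(g-g_*)(y_j)\ge0$ for all $j\ge0$, strictly for $j=0$. Both functions
vanish at infinity, and $\int\nu(ds)/s=g(0+)\le1=\int\nu_*(ds)/s$. Consider
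\[
\Lambda_n(s):=\frac{\prod_{i=1}^n(1-s/s_{2i-1})^2}
{s\prod_{j=0}^{2n-1}(1+s/y_j)}
=\frac1s-\sum_{j=0}^{2n-1}\frac{(-1)^jw_j}{s+y_j}.
\]
Evaluating the residues shows that all $w_j>0$ and that $w_0\ge1$. Since
$\Lambda_n\ge0$ on $(0,\infty)$,
\[
\int\Lambda_n\,d\nu_*\ge\int\Lambda_n\,d(\nu_*-\nu)\ge(g-g_*)(y_0)>0
\]
for every $n$. On the other hand, $\Lambda_n$ vanishes at the first $n$ atoms
of $\nu_*$, and at the remaining ones
\[
s\Lambda_n(s)\le\prod_{i=1}^n\frac{y_{2i-2}\,y_{2i-1}}{s_{2i-1}^2}.
\]
The factors tend to $e^{-2\tau}<1$. Therefore
$\int\Lambda_n\,d\nu_*\to0$, a contradiction.
\end{proof}

The examples behind Theorem~\ref{thm:char} have a large moment ratio. For a
prescribed $b$ we need another construction. Let $[\,\cdot\,]_d$ denote the
leading $d\times d$ block of a matrix.

\begin{lemma}\label{lem:block}
Let $b>1$, and let $A\succeq0$ be a real matrix of size $d+1$ with
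$[A^p]_d\preceq b[A]_d^p$. Then, for all $f\in\F$,
\[
[f(A)]_d\succeq\zeta_{p,b}(a)\,f(a[A]_d).
\]
\end{lemma}

\begin{proof}
Let $U$ be a uniformly distributed orthogonal matrix of size $n+1$, and put
$X:=(I_d\oplus U)(A\oplus I_n)(I_d\oplus U)^T$. For every function $\phi$,
\[
\E[\phi(X)]=[\phi(A)]_d\oplus\frac{\phi(A)_{d+1,d+1}+n\phi(1)}{n+1}I_{n+1}.
\]
The scalar factor tends to $\phi(1)$ as $n\to\infty$. Since $b>1$, $X$ is
admissible for large $n$. Now take the leading block of \eqref{eq:def}.
\end{proof}

\begin{theorem}\label{thm:fixed}
\begin{enumerate}[a)]
\item If $1<p<2$, then $\zeta_{p,b}(a)=0$ for all $b>1$ and $a>0$.
\item If $b>4$ and $(a-4)(b-4)\ge4$, in particular if $a\ge b\ge6$, then
$\zeta_{2,b}(a)$ is the unique root $\zeta\in(0,1/b)$ of
\begin{equation}\label{eq:cubic}
\frac1\zeta+2\sqrt{ab\zeta}=a+b+1 .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Both upper bounds use the matrices
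\[
A=\sum_{j=1}^dx_jz_jz_j^T,\qquad z_j=(e_j,w_j)\in\R^{d+1},
\]
where $x_j>0$, $w\in\R^d$, and $e_j$ are the standard unit vectors. Here
$[A]_d=M_0:=\diag(x_j)$, and the kernel of $A$ is spanned by $(-w,1)$.

a) Fix $d$ and $1<\rho<c$. Choose $w$ with
$1+w_1^2+\dots+w_j^2=\rho^j$ for all $j\le d$, and let $x_j=\delta^j$ with
$\delta\to0$. The nonzero eigenvalues $\lambda_1\ge\dots\ge\lambda_d$ of $A$
are those of $M_0^{1/2}(I+ww^T)M_0^{1/2}$, so
$x_j\le\lambda_j\le\rho^dx_j$. The sum of the principal $j\times j$ minors
of this matrix is asymptotic both to $\lambda_1\cdots\lambda_j$ and to its
leading term $x_1\cdots x_j\rho^j$. Hence $\lambda_j/x_j\to\rho$.

Let $u_j$ be corresponding orthonormal eigenvectors of $A$. For $i\le d$,
column $i$ of $A$ is $x_iz_i$, and $A_{ii}=x_i$. It follows that
\[
|u_j(i)|\le\min\{1,\|z_i\|x_i/\lambda_j\},\qquad\lambda_ju_j(j)^2\le x_j .
\]
Put $T_{ji}:=(\lambda_j/x_i)^{p/2}u_j(i)$. Since $p<2$, the off-diagonal
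entries of $T$ tend to zero, while $\limsup T_{jj}^2\le\rho^{p-1}<b$. For
small $\delta$ we therefore have
$M_0^{-p/2}[A^p]_dM_0^{-p/2}=T^TT\preceq bI$.

For $f(x)=\mathbb I\{x>0\}$ we have $f(aM_0)=I$, and
$[f(A)]_d=I-ww^T/(1+\|w\|^2)$ has the eigenvalue $\rho^{-d}$.
Lemma~\ref{lem:block} gives $\zeta_{p,b}(a)\le\rho^{-d}$, and $d$ is
arbitrary.

b) The left side of \eqref{eq:cubic} first decreases from $+\infty$ and then
increases. At $1/b$ it equals $b+2\sqrt a<a+b+1$. So there is exactly one
root in $(0,1/b)$. We parametrize
\begin{equation}\label{eq:param}
a=\frac{(1-\beta)(1+b\beta)^2}{(1+\beta)(1-b\beta^2)},\qquad
\zeta=\frac{1-b\beta^2}{b(1-\beta^2)} .
\end{equation}
The first expression equals $4+4/(b-4)$ at $\beta=1/(b-2)$ and tends to
infinity as $\beta\uparrow1/\sqrt b$. Hence it equals the given $a$ for some
$\beta\in[1/(b-2),1/\sqrt b)$. For this $\beta$ we have $0<\zeta<1/b$ and
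\[
\sqrt{ab\zeta}=\frac{1+b\beta}{1+\beta},\qquad
\frac1\zeta-a=\frac{(b-1)(1-\beta)}{1+\beta},
\]
so $\zeta$ is the root in question.

For the lower bound, put
\[
t:=\frac{1+\beta}{(1-\beta)(1+b\beta)},\qquad l:=t-\frac{\beta}{1-\beta},
\]
and note that $1-2l=(b\beta-1)t$. For $\sigma\in\{1,b\}$ define
\begin{align*}
Q_\sigma(x)&:=\sigma x^2+(b\beta-1)tx+t^2,\\
\psi_\sigma(x)&:=\frac1{1-\beta^2}
\Big(\frac{(x+\beta t)^2}{Q_\sigma(x)}-\beta^2\Big).
\end{align*}
Since $b\beta-1\ge2\beta$, we have $Q_1(x)\ge(x+\beta t)^2$ and hence
$\psi_1(x)\le1$ for $x\ge0$. Comparing coefficients gives
\begin{align*}
(x+\beta t)^2-\beta^2Q_1(x)&=(1-\beta^2)\,x\,(x+t^2-l^2),\\
Q_1(x)&=(x+t^2-l^2)+(x-l)^2,
\end{align*}
so $\psi_1(x)\le x$ as well. For $f(x)=\min\{x,1\}$, Lemma~\ref{lem:cs} now
yields $\E[f(X)]\succeq\E[\psi_1(X)]\succeq\psi_b(M)$. By \eqref{eq:param},
\[
b(x+\beta t)^2-Q_b(x)=(1-b\beta^2)\,t^2(ax-1).
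\]
Together with $Q_b\ge t^2$, this gives
\[
\psi_b(x)=\zeta\Big(1+\frac{t^2(ax-1)}{Q_b(x)}\Big)\ge\zeta\min\{ax,1\}.
\]
Thus $\zeta_{2,b}(a)\ge\zeta$.

For the upper bound, let
$m:=\sqrt{b/(a\zeta)}=b(1+\beta)/(1+b\beta)\in(1,b)$. Take $d=2$,
$w=(\sqrt{b-m},\sqrt{m-1})$, $x_1=1/a$ and $x_2\ge1/a$. Then
$[A^2]_2=M_0(I+ww^T)M_0\preceq bM_0^2$ and $f(aM_0)=I$. Put
$\omega:=w_1w_2/m$ and $z:=z_1-\omega z_2$, which is orthogonal to $z_2$.
As $x_2\to\infty$, the top eigenvector of $A$ tends to $z_2/\sqrt m$, and the
other nonzero term in the spectral decomposition of $A$ tends to $zz^T/a$.
Use $f(x)\le1$ on the former and $f(x)\le x$ on the latter. Then
Lemma~\ref{lem:block} gives, in the limit,
\[
\zeta_{2,b}(a)I\preceq B:=\frac1a
\begin{pmatrix}1&-\omega\\-\omega&\omega^2\end{pmatrix}
+\frac1m\begin{pmatrix}0&0\\0&1\end{pmatrix}.
\]
We have $\det B=1/(am)$ and $\tr B=(a+b+1-b/m)/(am)$. Because
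$am\zeta=b/m=\sqrt{ab\zeta}$, equation \eqref{eq:cubic} says that $\zeta$ is
an eigenvalue of $B$. Hence $\zeta_{2,b}(a)\le\zeta$.
\end{proof}

These obstructions belong to the Loewner order. For traces and norms, the
scalar theory carries over for every $p>1$. Let $\zeta^{\rm sc}_{p,b}(a)$ be
the best constant in \eqref{eq:def} for $1\times1$ matrices, whose value is
known from \cite{Scarf,Guo}.

\begin{lemma}\label{lem:norm}
For $p>1$, $f\in\F$, $(p,b)$-admissible $X$ and every unitarily invariant
norm,
\[
\|\E[f(X)]\|\ge\zeta^{\rm sc}_{p,b}(a)\,\|f(aM)\| .
\]
Here $a\zeta^{\rm sc}_{p,b}(a)\ge1-\gamma_p\theta$, with equality in the limit
$b\to\infty$ for fixed $\theta\le1$.
\end{lemma}

\begin{proof}
Let $Mu=mu$ with $\|u\|=1$. The probability measure
$S\mapsto\E[u^*\mathbb I_S(X)u]$ has mean $m$ and $p$-th moment at most
$bm^p$. So $u^*\E[f(X)]u\ge\zeta^{\rm sc}_{p,b}(a)f(am)$. The first claim
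follows, since deleting the off-diagonal entries in an eigenbasis of $M$
does not increase the norm.

The scalar bound follows from $\min\{x,a\}\ge x-\gamma_px^p/a^{p-1}$. For the
limit, put $h:=pa/(p-1)$, and take the law of mean one with mass $(b-1)/h^p$
at $h$ and one further atom in $[0,1]$. It is admissible, and
$\E[\min\{X,a\}]=1-\gamma_p\theta(1-1/b)$.
\end{proof}

\subsection{Convex Functions}
The reflection used in \cite[Lemma~4]{WGFS} applies to matrices as well.

\begin{lemma}
Let $\varphi:\R_0^+\to\R_0^+$ be convex and nonincreasing, let $X$ be
$(p,b)$-admissible, and let $\zeta=\zeta_{p,b}(a)$. Then
\[
\E[\varphi(X)]\preceq\zeta\,\varphi(aM)+(1-\zeta)\varphi(0)I .
\]
No larger $\zeta$ works for all such $\varphi$ and $X$.
\end{lemma}

\begin{proof}
This is \eqref{eq:def} for $f=\varphi(0)-\varphi$. The choice
$\varphi(x)=[1-x]^+$ gives $f(x)=\min\{x,1\}$, which determines the constant.
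\end{proof}

\subsection{Special Functions}
For the log-function, and for all operator monotone functions, the least
value of $\E[f(X)]$ can be given for each mean $M$.

\begin{theorem}\label{thm:log}
Let $p\ge2$ and let $X$ be $(p,b)$-admissible. If $f\in\F$ is operator
monotone, then
\begin{equation}\label{eq:om}
\E[f(X)]\succeq f(cM)/c ,
\end{equation}
and equality is attained for every $b$ and $M$. In particular, for
$M\succ0$,
\begin{align}
\log M&\preceq c\,\E[\log(I+X)]-\log(M^{-1}+cI)\label{eq:log}\\
&\preceq c\log(I+M)-\log(M^{-1}+cI).\notag
\end{align}
Conversely, if $f\in\F$ satisfies \eqref{eq:om} for $p=2$, all $b$ and all
admissible $X$, then $f$ is operator monotone on $(0,\infty)$.
\end{theorem}

\begin{remark}
Inequality \eqref{eq:log} is the matrix form of the bound in
\cite[Th.~1]{WGFS}. For $p=2$, the factor in front of the expectation is at
least $27b/4$ there and is $b$ here. For scalars, \eqref{eq:om} is a
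classical moment bound of Markov--Krein type \cite{KS}.
\end{remark}

\begin{remark}
The restriction $p\ge2$ is needed for the logarithm too. We have
$\log(1+sx)/\log s\to\mathbb I\{x>0\}$ as $s\to\infty$. For $p<2$ and $b>1$,
scaling the examples in Theorem~\ref{thm:fixed}\,a) therefore rules out any
positive dimension-free constant in \eqref{eq:def} for $f(x)=\log(1+x)$.
\end{remark}

\begin{proof}
The function $f(x)/x$ is Stieltjes, and $y^r$ is operator monotone. So
$g(y)=f(y^r)/y^r$ is Stieltjes, and Theorem~\ref{thm:char} with $k=f$ gives
\eqref{eq:om}. Equality holds if $X=cM$ with probability $1/c$ and $X=0$
otherwise. For \eqref{eq:log}, take $f(x)=\log(1+x)$ and write
$\log(I+cM)=\log M+\log(M^{-1}+cI)$. The line after \eqref{eq:log} is operator
concavity. For the converse, Theorem~\ref{thm:char} with $k=f$ and $p=2$
forces $f(x)=xg(x)$ with a Stieltjes function $g$.
\end{proof}

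\begin{example}
For a fading channel $H$ with white inputs and noise of unit variance, the
error covariance of the linear MMSE receiver is $(I+X)^{-1}$, where
$X=H^*H$. If $X$ is $(2,b)$-admissible, then \eqref{eq:om} with
$f(x)=x/(1+x)$ gives
\[
\E[(I+X)^{-1}]\preceq\Big(1-\frac1b\Big)I+\frac1b(I+bM)^{-1}.
\]
This bounds the mean error of every linear combination of the inputs.
\end{example}

\section{Variational Estimation of Mutual Information}\label{sec:mi}
Variational MI bounds contain the logarithm of a partition function, and
replacing that function by a sample mean biases the bound upward
\cite{Poole}. The idea of \cite{WGFS} is to move the expectation out of the
logarithm by a reverse Jensen inequality. We carry it over to channels with
a quantum output, where the partition function is a matrix.

Let $U$ be an input on a finite alphabet, $\rho_U$ the output density matrix,
and $\bar\rho:=\E[\rho_U]$. The MI is $\chi=S(\bar\rho)-\E[S(\rho_U)]$, where
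$S$ is the von Neumann entropy. A critic assigns a Hermitian matrix $T_u$ to
each input. The relative entropy
$D(\rho\|\sigma)=\tr\rho(\log\rho-\log\sigma)$ is jointly convex on positive
matrices \cite{Lind}. Hence
$\E[D(\rho_U\|e^{T_U})]\ge D(\bar\rho\|\E[e^{T_U}])$, that is,
\[
\chi\ge\E[\tr\rho_UT_U]-\tr\bar\rho\log\E[e^{T_U}] .
\]
The state $\bar\rho$ is unknown and need not commute with $\E[e^{T_U}]$, so we
bound the logarithm in the Loewner order. Suppose that $e^{T_U}$ is
$(p,b)$-admissible for some $p\ge2$, a condition that does not involve the
channel. Then \eqref{eq:log} and $\log(M^{-1}+cI)\succeq(\log c)I$ give
\begin{equation}\label{eq:mi}
\chi\ge\E[\tr\rho_UT_U]-c\,\E[\tr\bar\rho\log(I+e^{T_U})]+\log c .
\end{equation}
Both expectations have unbiased estimates. For the first, measure $T_U$ on
the output $\rho_U$. For the second, measure $\log(I+e^{T_{U'}})$ on a further
output, with an independent copy $U'$ of the input. For a fixed critic, the
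mean of the resulting estimator is at most $\chi$ at every sample size.

\begin{example}
Take $n$ equally likely orthogonal pure states in dimension $n$, and
$T_u=(\log t)\rho_u-t(I-\rho_u)$. Then $e^{T_U}$ is $(2,n)$-admissible. The
right side of \eqref{eq:mi} equals
$\log\frac{nt}{1+t}-(n-1)\log(1+e^{-t})$, which tends to $\chi=\log n$ as
$t\to\infty$.
\end{example}

\section{Numerical Comparison}\label{sec:num}
Table~\ref{tab} evaluates the factor in front of $f(aM)/a$ from the formulas
above. For $p=3$, Gauss's formula for $K$ turns Theorem~\ref{thm:xi}\,c) into
the equation $\xi=\mathrm{AGM}(1,\sqrt{1-\theta\xi^2})$, where AGM is the
arithmetic-geometric mean.

\begin{table}[ht]
\caption{The factor in front of $f(aM)/a$}\label{tab}
\centering
\begin{tabular}{cc|ccc}
$p$&$\theta$&scalars, \cite{WGFS}&matrices, $\xi_p(\theta)$&scalars, $1-\gamma_p\theta$\\\hline
2&$1/4$&0.500&0.800&0.938\\
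2&$1$&0&0.500&0.750\\
3&$1/8$&0.500&0.969&0.981\\
3&$1$&0&0.793&0.852
\end{tabular}
\end{table}

For a fixed moment ratio, take $p=2$ and $a=b=6$. The constant in
\eqref{eq:source} vanishes, \eqref{eq:main} gives $1/12$, and the exact matrix
constant from \eqref{eq:cubic} is $1/9$. Scarf's scalar constant is
$(7-\sqrt{30})/12\approx0.127$, so it is not valid for matrices.

\section{Discussion and Conclusions}\label{sec:disc}
The reverse Jensen inequality of \cite{WGFS} holds for random matrices in the
Loewner order, with a dimension-free constant, exactly when $p\ge2$. All
bounds with its scaling come from Stieltjes functions, and the optimal
constants are in general smaller than the optimal scalar ones. In unitarily
invariant norms, the optimal scalar constant remains valid for all $p>1$.

Two questions are left open. For $p>2$ with $p\ne3$, we have the exact
formula \eqref{eq:var} and its first-order expansion, but no closed form. For
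fixed $b>1$ and $p\ge2$, we have determined $\zeta_{p,b}(a)$ only in the range
of Theorem~\ref{thm:fixed}\,b). The estimator based on \eqref{eq:mi} needs a
valid bound on the moment ratio, and we have not studied its behavior in
training.

\end{document}
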